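# On the sample size needed for classification using projection depth

Claude

*Autonomous unpublished manuscript*

**Abstract** This article determines how fast the training samples must grow with the dimension $d$ for projection depth (PD) classifiers to attain the Bayes risk. For two normal populations differing in location, we obtain an explicit asymptotic formula for the misclassification rate of the maximum PD classifier, valid for arbitrary sample sizes. With equal sample sizes $n$, the classifier is Bayes risk consistent if and only if $n/d^2\to\infty$. With sample sizes in any fixed ratio other than one, the condition becomes $n/d^{5/2}\to\infty$. Between these two orders, discarding training data lowers the limiting error rate from one half to the Bayes risk. The modified PD classifier restores the exponent 2, and we show that no affine invariant depth, used in the same way, has a smaller one.

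**Keywords** Bayes risk · Cube root asymptotics · Data depth · Growing dimension · Misclassification rate · Parisi formula · Unequal sample sizes

## 1 Introduction

Data depth turns a measure of centrality into a classification rule: an observation is compared with each training sample and assigned to the one in which it lies deepest (Ghosh and Chaudhuri 2005). Dutta and Ghosh (2012) developed this rule for projection depth (Zuo and Serfling 2000), which is given by
$$\mathrm{PD}(x,F)=\{1+\mathrm O(x,F)\}^{-1},\qquad \mathrm O(x,F)=\sup_{\|u\|=1}\frac{|u'x-m_F(u'X)|}{\sigma_F(u'X)}.$$
Here $m_F$ is the median, and $\sigma_F$ is the median absolute deviation (MAD) or the quartile deviation (QD). They studied Bayes risk consistency in fixed dimension. Since their classifiers need only univariate density estimates, they also expected them to be useful for small training sets in high dimension. We ask how large the training set has to be.

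Existing results do not settle this. Zuo (2003) proved root-$n$ consistency of the empirical PD for fixed $d$, while for $d>n$ it degenerates (see, e.g., Dutta et al. 2016). Depersin and Lecué (2021, Proposition 1) showed that for normal data the projected MADs have relative error $O(\sqrt{d/n})$, uniformly over directions. The two outlyingness values of a typical test case differ by a relative amount of order $1/d$, so this bound yields consistency only for $n\gg d^3$. For comparison, linear and quadratic discriminant analysis (LDA and QDA) need $n\gg d$ and $n\gg d^2$ (see, e.g., Raudys and Young 2004). We know of no earlier necessary and sufficient condition for a PD classifier.

Throughout, $d\to\infty$, and sample sizes and parameters may depend on $d$. All results hold for both MAD and QD. With $\phi$ and $\Phi$ denoting the standard normal density and distribution function, put
$$q=\Phi^{-1}(3/4),\qquad \sigma=\frac1{4q\phi(q)}\approx1.166,\qquad \kappa=\frac{9e^{q^2/3}}{(4q)^{4/3}}\approx2.789 .$$
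Proofs are given in the Appendix.

## 2 Empirical projection depth in growing dimension

The supremum defining $\mathrm O(x,F_n)$ favors directions in which the sample scale happens to be small. Turning the best population direction through an angle $t$ costs a relative amount of order $t^2$, and gains about $\sqrt{td/n}$ from such fluctuations. This suggests an upward bias of order $(d/n)^{2/3}$. For classification, we also need the smaller fluctuation around the bias, and the way the bias changes with $n$.

**Theorem 1** *Let $F=N_d(\mu,\Sigma)$ and $d^2=O(n)$. There are numbers $b(n,d)$ with the following properties.*

(i) *If $(x-\mu)'\Sigma^{-1}(x-\mu)/d$ is bounded away from zero, then*
$$\sqrt n\left\{\log\frac{\mathrm O(x,F_n)}{\mathrm O(x,F)}-b(n,d)\right\}\to N(0,\sigma^2)\quad\text{in distribution.}$$

(ii) $b(n,d)=\{\kappa+o(1)\}(d/n)^{2/3}+o(n^{-1/2})$.

(iii) *For any $n'\ge n$,*
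$$b(n,d)-b(n',d)=\{\kappa+o(1)\}\{(d/n)^{2/3}-(d/n')^{2/3}\}+o(n^{-1/2}).$$

So the centering in (i) can be dropped if and only if $d=o(n^{1/4})$. Note that (iii) does not follow from (ii) when $n'/n\to1$. Its proof uses an exact identity for the effect of one additional observation (Lemma 4). The same $b(n,d)$ serves for MAD and QD, which extends their univariate equivalence (Hall and Welsh 1985).

The exponent $2/3$ comes from cube root asymptotics (Kim and Pollard 1990), through a reduction to the least median of squares criterion (Rousseeuw 1984). Cube root rates in growing dimension were obtained by Mukherjee et al. (2021). The constant $\kappa$ comes from the Parisi formula of Chen and Sen (2017). Treating a field with isotropic increments as a spin glass is a known idea (Fyodorov and Sommers 2007; Klimovsky 2012), and Parisi-type formulas for empirical risks appear in Montanari and Zhou (2026).

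## 3 Maximum projection depth classifier

From now on, the classes are $F_j=N_d(\mu_j,\Sigma)$, $j=1,2$, with equal priors. The Mahalanobis distance $\delta>0$ between $\mu_1$ and $\mu_2$ is fixed, so the Bayes risk is $\Delta_B=\Phi(-\delta/2)$. Given training samples of sizes $n_1$ and $n_2$, the maximum PD classifier is $d_1(x)=\arg\max_j\mathrm{PD}(x,F_{jn_j})$, with ties assigned to a fixed class. We write $\Delta(\cdot)$ for the misclassification rate averaged over training samples, and define
$$\beta=\kappa d^{5/3}\big(n_1^{-2/3}-n_2^{-2/3}\big),\qquad \omega^2=\delta^2+\sigma^2d^2\big(n_1^{-1}+n_2^{-1}\big).$$

**Theorem 2** *For arbitrary sequences $n_1$ and $n_2$,*
$$\Delta(d_1)=\frac12\Phi\left(\frac{\beta-\delta^2/2}{\omega}\right)+\frac12\Phi\left(\frac{-\beta-\delta^2/2}{\omega}\right)+o(1).$$
*Consequently, if $n_1\le n_2$, then $\Delta(d_1)\to\Delta_B$ if and only if*
$$\frac{d^2}{n_1}\to0\qquad\text{and}\qquad\Big(1-\frac{n_1}{n_2}\Big)^{3/2}\,\frac{d^{5/2}}{n_1}\to0 .$$

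For instance, let $n_2=2n_1$ and $d^2\ll n_1\ll d^{5/2}$. Then nearly every test case is assigned to the second class, and the error rate tends to $1/2$. If half of the second sample is thrown away, it tends to the Bayes risk.

To give an idea of the magnitudes, take $d=100$ and $\delta=2$, so that $\Delta_B=15.9\%$. The leading term in Theorem 2 equals 19.4% for $n_1=n_2=20{,}000$. It rises to 48.9% when $n_2$ is increased to $200{,}000$. These are values of the formula, not simulation results.

## 4 Modified projection depth classifier

Let $\hat f_j$ be the Gaussian kernel density estimate, with bandwidth $h_j$, computed from the depths of the $j$th training sample with respect to $F_{jn_j}$. Writing $\mathrm{PD}_j=\mathrm{PD}(x,F_{jn_j})$, put
$$\Psi_j(x)=\hat f_j(\mathrm{PD}_j)\,\mathrm{PD}_j^{\,d-3}/(1-\mathrm{PD}_j)^{d-1}.$$
The modified classifier $d_2$ of Dutta and Ghosh (2012) chooses the first class if $\Psi_1(x)>e^k\Psi_2(x)$. The cut-off $k$ minimizes the average of the two cross-validated class error rates, each training observation being left out of the kernel estimate in turn. (The change of variables behind this rule gives the exponent $d+1$ in place of the published $d-3$. Our result holds with either.)

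**Theorem 3** *Suppose that the bandwidths are non-random and $dh_j\to\infty$ for $j=1,2$. Then, for arbitrary sequences $n_1$ and $n_2$,*
$$\Delta(d_2)=\Phi\{-\delta^2/(2\omega)\}+o(1).$$
*In particular, $\Delta(d_2)\to\Delta_B$ if and only if $\min\{n_1,n_2\}/d^2\to\infty$.*

When $n_j=O(d^4)$, the bandwidth condition follows from the assumption $n_jh_j^4\to\infty$ made by those authors. Their modification was designed for unequal priors, scatters and shapes. Theorem 3 shows that it helps even in the location model, because the estimated cut-off absorbs the bias $\beta$.

## 5 Other affine invariant depths

One may hope to lower the exponent 2 by changing the depth function. This is not possible as long as each class is summarized separately.

**Theorem 4** *For $j=1,2$, let $\Psi_j(x)$ be a real function of $x$ and the $j$th training sample, which is unchanged when a nonsingular affine map is applied to both. Consider a classifier that chooses the first class if and only if $(\Psi_1(x),\Psi_2(x))\in A$. The set $A$ may be selected using all training data, from a class $\mathcal A$ whose VC dimension is bounded in $d$. If $\min\{n_1,n_2\}=o(d^2)$, the misclassification rate tends to $1/2$.*

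This covers $d_1$ and $d_2$. It also covers the polynomial DD-classifiers of Li et al. (2012) with bounded degree, based on half-space, simplicial, Mahalanobis or any other affine invariant depth.

## 6 Concluding remarks

The dimension affects the PD classifiers in two ways. Computing an affine invariant depth class by class forces $n\gg d^2$. Optimizing a quantile-based scale over directions adds a bias that depends on the sample size, and this raises the requirement to $n\gg d^{5/2}$. The second cost can be avoided by balancing the samples or by estimating the cut-off. LDA avoids the first by pooling the classes.

Our results concern normal populations and exactly computed depth. We have not treated heavy-tailed populations or approximate searches over directions.

## Appendix: Proofs

Until the end of the proof of Theorem 1, assume $d^2=O(n)$ and put
$$\theta=(d/n)^{1/3},\qquad \rho=\theta\log n,\qquad \epsilon=\theta^3\log n,\qquad \eta=n^{-3/10}.$$
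Since $\theta=O(n^{-1/6})$, we have $\rho^2=o(\eta)$ and $\rho d=o(\sqrt n)$. Also $\epsilon^{1/3}=o(\rho)$. The letter $C$ denotes a constant that may change, and "w.o.p." means with probability $1-O(n^{-10})$. For $n\le m\le2n$, $P_m$ is the empirical measure of $m$ i.i.d. observations from a law $P$ on $\mathbb R^d$.

Besides standard Gaussian inequalities (see, e.g., Vershynin 2018), we use three known results.

**(R1)** W.o.p., $|P_mA-PA|\le C(\sqrt{\epsilon PA}+\epsilon)$ for all Boolean combinations $A$ of at most four half-spaces. This is the relative deviation inequality of Vapnik and Chervonenkis (Boucheron et al. 2005, Theorem 5.1). Applied to set differences, it also bounds increments of $P_m-P$.

**(R2)** Let $M=\sup_gP_mg$, where $|g|\le2$ and $E\sup_gP_mg^2\le C\rho$. Then
$$P(|M-EM|>t)\le C\exp\{-n\min(t^2/\rho,t)/C\}$$
(Talagrand 1996, Theorem 1.4). In particular, $\mathrm{Var}(M)\le C\rho/n$. In each application, the hypothesis follows from (R1).

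**(R3)** Let $\xi$ be a polynomial with non-negative coefficients and $\xi(0)=0$. Consider the centered Gaussian field with covariance $\xi(v'w)$ on the unit sphere of $\mathbb R^d$. Its expected maximum, divided by $\sqrt d$, converges to
$$Q(\xi)=\inf_A\frac12\Big\{\xi'(0)A(0)+\int_0^1(\xi''A+1/A)\Big\},$$
where $A$ ranges over positive, continuous, concave, non-increasing functions on $[0,1]$ (Chen and Sen 2017, Theorem 1; in this form, Huang and Sellke 2023, Theorem 2.1).

Below, $W,W_1,W_2,\ldots$ are independent $N_{d-1}(0,I)$ vectors.

**Lemma 1** *For fixed $t>0$, w.o.p., $D_t:=\max_{\|v\|\le3\rho}\#\{i\le2n:|v'W_i|\ge t\}\le\rho d$.*

*Proof of Lemma 1* Let $k=\lceil\rho d\rceil$. By the tail bound for norms of Gaussian matrices and a union bound, w.o.p. every matrix formed by $k$ of the $W_i$ has squared operator norm at most $C(d+k\log n)$. Then $D_t\ge k$ would give $kt^2\le C\rho^2(d+k\log n)=o(k)$. □

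**Lemma 2** *Let $B$ be Lévy's Brownian motion on $\mathbb R^{d-1}$, so that $E\{B(v)-B(w)\}^2=\|v-w\|$. Then $E\max_{\|v\|=1}B(v)=\{\gamma+o(1)\}\sqrt d$, where $\gamma=(27/2)^{1/4}$.*

*Proof of Lemma 2* On the sphere, $B$ has the same increments as the field with covariance function $\xi(t)=(1-\sqrt{1-t})/\sqrt2$, whose Taylor coefficients are non-negative. Let $\xi_K$ be its Taylor polynomial of degree $K$. The field with covariance $\xi-\xi_K$ has increment variances at most $\min\{\|v-w\|,4(\xi-\xi_K)(1)\}$. By Dudley's bound, its expected maximum divided by $\sqrt d$ tends to zero as $K\to\infty$, uniformly in $d$. So it suffices to show that $Q(\xi_K)\to\gamma$.

Put $\chi(t)=\xi''(\max\{t,2/3\})$. Since $\xi'$ is convex and $\xi'(2/3)=\frac23\xi''(2/3)$, we have $\xi'(t)\ge\int_0^t\chi$, with equality for $t\ge2/3$. For admissible $A$ and $t<1$, integration by parts gives
$$\xi'(0)A(0)+\int_0^t\xi''A\ge\int_0^t\chi A .$$
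Now $\xi_K''/\xi''\to1$ uniformly on $[0,t]$, and $\chi A+1/A\ge2\sqrt\chi$. Letting $t\uparrow1$, we get $\liminf Q(\xi_K)\ge\int_0^1\sqrt\chi$.

Conversely, $A=\chi^{-1/2}+c$ is admissible for $c>0$, and it is constant on $[0,2/3]$. Using $\xi_K''\le\xi''$ and letting $c\downarrow0$ gives $Q(\xi_K)\le\int_0^1\sqrt\chi$. Finally,
$$\int_0^1\sqrt\chi=2^{-5/4}\big(\tfrac23\,3^{3/4}+4\cdot3^{-1/4}\big)=\gamma .\qquad\square$$

We next study a one-sided counting problem. Let $s\to q$, and put $a=2q\phi(q)$ and $\lambda=2\phi(q)\sqrt{2/\pi}$. Choose a positive $C^2$ density $p$ with $p(u)=2\phi(s+u)$ for $|u|\le1/4$. Extend it so that, uniformly in $s$, the functions $p,p',p''$ are bounded and $(1+|u|)|p'(u)|\le Cp(u)$. Cauchy tails will do. Let $U,U_1,U_2,\ldots$ be i.i.d. with density $p$, independent of the $W$'s. Define
$$g_v=I\{U\le v'W\}-I\{U\le0\},\qquad L_m(R)=mE\max_{\|v\|\le R}P_mg_v,\qquad H(t)=\int_0^tp .$$
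The set of maximizers is compact. Let $\hat v_m$ be its lexicographically first point.

**Lemma 3** *Let $d\ge n^{1/5}$. Uniformly in $n\le m\le2n$ and $\rho\le R\le e\rho$,*
$$L_m(R)/m=\{a\kappa+o(1)\}(d/m)^{2/3},\qquad E\|\hat v_m\|^2=\{2\kappa/3+o(1)\}(d/m)^{2/3},$$
*and $L_m(R)-L_m(\rho)=o(1)$.*

*Proof of Lemma 3* By Taylor expansion, uniformly on the ball of radius $e\rho$,
$$Pg_v=EH(v'W)=-\{a+o(1)\}\|v\|^2/2,$$
$$P(g_v-g_w)^2=E|H(v'W)-H(w'W)|=\{\lambda+o(1)\}\|v-w\|.$$
The last expression also holds for $\mathrm{Var}(g_v-g_w)$, since the squared mean is $O(\|v-w\|^2)$.

For $t\le e\rho$, let $M_t=\max_{\|v\|=t}(P_m-P)g_v$. Take a $1/n$-net $\mathcal N$ of this sphere with $\log|\mathcal N|\le Cd\log n$. By (R1), restricting to $\mathcal N$ changes $EM_t$ by $O(\epsilon)$.

We now use Lindeberg's method, as in Chatterjee (2005) and Carmona and Hu (2006). Let $\nu=\theta^{2/3}$ and $y_v=m(P_m-P)g_v$. Replace $\max_{\mathcal N}y_v$ by $\nu^{-1}\log\sum_{\mathcal N}e^{\nu y_v}$, at a cost of at most $\nu^{-1}\log|\mathcal N|$. Then replace the $m$ centered summands of $y$, one at a time, by Gaussian vectors with the same covariance.

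Adding a summand $z$ changes the smoothed maximum by $\nu^{-1}\log\langle e^{\nu z}\rangle$, where $\langle\cdot\rangle$ is a weighted average over $\mathcal N$ with weights independent of $z$. The first two terms of its expansion in $\nu$ have the same expectation for both kinds of summand. The remainder is $\nu^2/6$ times a third cumulant under tilted weights, so it is at most
$$C\nu^2\langle|z|^3e^{|z|}\rangle\langle e^{|z|}\rangle .$$
This has expectation at most $C\nu^2\rho$, by boundedness for the original summands and by the Cauchy–Schwarz inequality for the Gaussian ones. The total error in $EM_t$ is therefore at most $C(\epsilon/\nu+\nu^2\rho)=o(\theta^2)$.

By the Sudakov–Fernique inequality, the Gaussian version of $EM_t$ is $\{1+o(1)\}\sqrt{\lambda/m}\,E\max_{\mathcal N}B$. By Dudley's bound, returning to the whole sphere costs $O(\epsilon)$. Lemma 2 and scaling now give
$$EM_t=\{\gamma+o(1)\}\sqrt{\lambda td/m}+o(\theta^2).$$

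By (R2), $|M_t-EM_t|\le\theta^2/\log n$ except with probability $C\exp\{-d/(C\log^3n)\}$. Take a union bound over multiples $t$ of $1/n$, and use (R1) between them. W.o.p., uniformly in $t=y(d/m)^{1/3}\le e\rho$,
$$(m/d)^{2/3}\max_{\|v\|=t}P_mg_v=\gamma\sqrt{\lambda y}-ay^2/2+o(1+y^2).$$
The function $\gamma\sqrt{\lambda y}-ay^2/2$ has its unique maximum at $y^3=\gamma^2\lambda/(4a^2)$, that is, at $y^2=2\kappa/3$. Its maximum value is $3ay^2/2=a\kappa$. In particular, w.o.p. all maximizers have norm below $\rho$. The three assertions follow. □

**Lemma 4** *If $d\ge n^{1/5}$, $n'\ge n$ and $n'/n\to1$, then*
$$L_{n'}(\rho)-L_n(\rho)=\{a\kappa/3+o(1)\}\theta^2(n'-n)+o(1).$$

*Proof of Lemma 4* Fix $n\le m<n'$ and $\rho\le R\le e\rho$, and let $(U,W)$ be the $(m+1)$th observation. Let $T$ be the maximum of $v'W$ over all maximizers $v$ for the first $m$ observations, and put $T_0=\hat v_m'W\le T$. The maximum of $\#\{i:U_i\le v'W_i\}$ increases by one if $U\le T$, and is otherwise unchanged. Hence
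$$L_{m+1}(R)-L_m(R)=EH(T).\tag{1}$$

Now divide each $U_i$ by a factor $\tau_i$. The expected maximum is a symmetric function of these factors, and it is continuously differentiable because $|up'(u)|\le Cp(u)$. If all factors equal $\tau$, it is $L_{m+1}(\tau R)$. If only the last equals $\tau$ and the others equal one, it is $L_m(R)+EH(\tau T)$. Differentiating at $\tau=1$ gives $RL_{m+1}'(R)=(m+1)E\{Tp(T)\}$. Subtracting from (1), we obtain the exact identity
$$L_{m+1}(R)-L_m(R)-\frac{RL'_{m+1}(R)}{m+1}=EJ(T),\qquad J(t)=-\int_0^tup'(u)\,du.\tag{2}$$

By Lemma 3, $EJ(T_0)=\{a/2+o(1)\}E\|\hat v_m\|^2=\{a\kappa/3+o(1)\}\theta^2$. We show that $T$ can be replaced by $T_0$ in (2). Since $|up'(u)|\le C\min(|u|,1)p(u)$, for any fixed $t>0$,
$$|EJ(T)-EJ(T_0)|\le Ct\,P(T_0<U\le T)+CP(T_0<-t)+CP(t<U\le T).$$

Averaging over leave-one-out subsamples gives $L_{m+1}/(m+1)\le L_m/m$. So, by (1), the first probability is
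$$EH(T)-EH(T_0)\le L_m/m+CE\|\hat v_m\|^2=O(\theta^2).$$
The second is $o(\theta^2)$ by the normal tail bound. If $t<U\le T$, every maximizer for $m+1$ observations counts the last one, and hence $\hat v_{m+1}'W>t$. By exchangeability and Lemma 1, the third probability is at most $ED_t/(m+1)=O(\rho\theta^3)$.

Since $t$ is arbitrary, $EJ(T)=\{a\kappa/3+o(1)\}\theta^2$, uniformly in $m$ and $R$. Integrate (2) against $dR/R$ over $[\rho,e\rho]$ and sum over $m$. By the last assertion of Lemma 3, the left side becomes $L_{n'}(\rho)-L_n(\rho)+o(1)$. □

Now let $X_i=(Y_i,W_i)$, $i\le n$, be i.i.d. $N_d(0,I)$, and put $Z_v=Y+v'W$. Define
$$N(c,s)=\max_{\|v\|\le\rho}P_n(|Z_v-c|\le s),\qquad \Gamma(c,s)=N(c,s)-P_n(|Y-c|\le s),$$
and $\Lambda_n(s)=E\Gamma(0,s)$.

**Lemma 5** *The following hold uniformly for $|c|,|s-q|,|s'-q|\le\eta$.*

(a) *$0\le\Lambda_n(s)\le C\rho^2$. Replacing the radius $\rho$ by any number in $[\rho/2,2\rho]$ changes $\Lambda_n(s)$ by $O(n^{-10})$.*

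(b) $|\Lambda_n(s)-\Lambda_n(s')|\le C\sqrt\rho\,|s-s'|+O(n^{-9})$.

(c) *For each pair $(c,s)$, w.o.p., $\Gamma(c,s)=\Lambda_n(s)+o(n^{-1/2})$.*

(d) $\Lambda_n(s)=L_n(\rho)/n+o(n^{-1/2})$.

*Proof of Lemma 5* (a) By (R1), w.o.p., for all $\|v\|\le2\rho$,
$$P_n(|Z_v|\le s)-P_n(|Y|\le s)\le-\|v\|^2/C+C\big(\sqrt{\epsilon\|v\|}+\epsilon\big).$$
This is at most $C\epsilon^{2/3}$, and it is negative unless $\|v\|=O(\epsilon^{1/3})=o(\rho)$.

(b) Multiplying all $Y_i$ by $\tau$ has the same effect on $\Gamma(0,s)$ as dividing $s$ and $\rho$ by $\tau$. If $|\tau-1|\le n^{-1/2}$, the chi-square divergence of the new law of the sample from the old one is at most $Cn(\tau-1)^2$. By (R2) and the Cauchy–Schwarz inequality, the expectation changes by at most $C\sqrt\rho\,|\tau-1|$. Restore the radius using (a), and pass from $s$ to $s'$ in such steps.

(c) $\Gamma(c,s)$ is a function of the pairs $(|Y_i-c|,\mathrm{sign}(Y_i-c)W_i)$, and changing one pair changes it by at most $2/n$. The law of each pair is within $Cc^2$ in total variation of its law for $c=0$. By coupling, $|E\Gamma(c,s)-\Lambda_n(s)|\le C\eta^2=o(n^{-1/2})$. Now apply (R2) with $t=\sqrt{\rho/n}\log n$.

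(d) Put $U=|Y|-s$ and $\tilde W=-\mathrm{sign}(Y)W$. These are independent, $\tilde W$ is standard normal, and $U$ has density $p$ on $[-1/4,1/4]$. If $|v'W|<1/4$, then
$$I\{|Z_v|\le s\}-I\{|Y|\le s\}=g_v(U,\tilde W)\,I\{|U|\le1/4\}.$$
Similarly, in the one-sided problem, $g_v=g_vI\{|U|\le1/4\}$ if $|v'W|<1/4$. So each of the two maximized averages is within $2D_{1/4}/n$ of a truncated version, and the truncated versions have the same law. Lemma 1 completes the proof. □

**Lemma 6** *Let $F=N_d(0,I)$ and $x=re_1$, with $\sqrt d=O(r)$. Let $S$ be the minimum over $\|v\|\le\rho$ of the sample scale (MAD or QD) of $Z_v$. Then*
$$\log\{\mathrm O(x,F_n)/\mathrm O(x,F)\}=\log(q/S)+o_P(n^{-1/2}).$$
*Moreover, the sample median and the midpoint of the sample quartiles of $Z_v$ are $o_P(\eta)$, uniformly in $\|v\|\le\rho$.*

*Proof of Lemma 6* Work on the event in (R1). For all unit vectors $u$, the sample median, quartiles and MAD of $u'X$ are within $C\sqrt\epsilon$ of their population values. Put $E_u=\sqrt{\epsilon\|u-e_1\|}+\epsilon^{3/4}$. For $t_0\in\{0,\pm q\}$ and $|t-t_0|\le C\sqrt\epsilon$, (R1) gives
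$$P_n(u'X\le t)=P_n(Y\le t_0)+\phi(t_0)(t-t_0)+O(E_u),$$
and likewise for $P_n(u'X<t)$. Substituting in the defining inequalities shows that the median and quartiles of $u'X$ are within $O(E_u)$ of those of $Y$. The same holds for the MAD, since the contributions of the median at $q$ and $-q$ cancel.

In the supremum defining $\mathrm O(x,F_n)$, we may assume $u_1\ge0$, and directions with $u_1\le1/2$ are worse than $e_1$. For the others, $u_1=1-\|u-e_1\|^2/2$, so the ratio of the objective to its value at $e_1$ is at most $1-\|u-e_1\|^2/C+CE_u$. Hence only directions with $\|u-e_1\|=O(\epsilon^{1/3})$ matter, and we may take $u$ proportional to $(1,v)$ with $\|v\|\le\rho$.

For these $v$, the median and the midpoint of the quartiles of $Z_v$ are $O(\rho^2)+O_P(n^{-1/2})$. Since $\rho^2/\sqrt d=n^{-1/2}\theta^{1/2}\log^2n$, the numerator $r-\mathrm{median}(Z_v)$ equals $r\{1+o_P(n^{-1/2})\}$ uniformly in $v$. Finally, $\mathrm O(x,F)=r/q$. □

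*Proof of Theorem 1* By affine invariance, we work in the setting of Lemma 6. The function $EN(0,s)=2\Phi(s)-1+\Lambda_n(s)$ is non-decreasing. Define
$$s_n=\inf\{s:EN(0,s)\ge1/2\},\qquad b(n,d)=\log(q/s_n).$$
By Lemma 5(a) and (b),
$$0\le q-s_n\le C\rho^2,\qquad 2\Phi(s_n)-1+\Lambda_n(s_n)=1/2+O(n^{-9}).\tag{3}$$

(i) Put $\zeta_n=\sqrt n\{1/2-P_n(|Y|\le q)\}/\{2\phi(q)\}$. We show that $\sqrt n(S-s_n)=\zeta_n+o_P(1)$.

Fix $t\in\mathbb R$ and $\alpha>0$, and let $s=s_n+t/\sqrt n$. Apply Lemma 5(c) on a grid of centers with mesh $1/n$, noting that $N(c',s-1/n)\le N(c,s)\le N(c',s+1/n)$ when $|c-c'|\le1/n$. Combine this with (3), Lemma 5(b) and the asymptotic equicontinuity of the empirical process of the $Y_i$. Uniformly in $|c|\le\eta$, we get
$$\sqrt n\{N(c,s)-1/2\}=2\phi(q)(t-\zeta_n)+o_P(1).\tag{4}$$

If $S\le s$, then $N(c,s)\ge1/2-C/n$, where $c$ is the median (for MAD) or the midpoint of the quartiles (for QD) of the minimizing $Z_v$. By Lemma 6 and (4),
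$$P(S\le s,\ \zeta_n>t+\alpha)\to0.\tag{5}$$

For the converse, we need a nearly optimal $v$ for which the interval is also correctly centered. Let $c=k/\sqrt n$ with $k$ fixed. Let $v_c$ be the lexicographically first maximizer of $P_n(|Z_v-c|\le s,\ |Y-c|>1/4)$ over $\|v\|\le\rho$, and write $Z=Z_{v_c}$. Put $\psi(z)=\mathrm{sign}(z)$ for MAD, and $\psi(z)=\mathrm{sign}(z)I\{|z|>s\}$ for QD. We claim the following.

1. $P_n(|Z-c|\le s)\ge N(c,s)-o_P(n^{-1/2})$.
2. $P_n\psi(Z-c)=P_n\psi(Y-c)+o_P(n^{-1/2})$.
3. Each of the two open intervals of length $\alpha/\sqrt n$ with endpoint $c$ contains a fraction at least $\{\phi(0)\alpha-o_P(1)\}/\sqrt n$ of the values of $Z$.

Claim 1 holds because all but $D_{1/4}$ of the observations with $|Y-c|\le1/4$ satisfy $|Z-c|\le s$. The law of the sample $(Y_i-c,W_i)$ is contiguous to that of $(Y_i,W_i)$, so it suffices to prove Claims 2 and 3 for $c=0$.

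The vector $v_0$ is unchanged if any $X_i$ is replaced by $-X_i$. Given the observations up to sign, the terms $\psi(Z_i)-\psi(Y_i)$ are therefore independent, symmetric and bounded. By (R1), w.o.p. at most $Cn\rho$ of them are non-zero. This proves Claim 2.

For Claim 3, condition on the indices and values of the observations with $|Y|>1/4$. This fixes $v_0$ and leaves the others i.i.d. from the conditional law given $|Y|\le1/4$. For either interval $A$, we have $P(|Y|\le1/4,Z_v\in A)=\{\phi(0)+o(1)\}\alpha/\sqrt n$, uniformly in $\|v\|\le\rho$. Chebyshev's inequality proves the claim.

Next, $\sqrt nP_n\psi(Y-k/\sqrt n)=\sqrt nP_n\psi(Y)-c_\psi k+o_P(1)$, where $c_\psi$ is $2\phi(0)$ or $2\phi(q)$, and the first term on the right is tight. By Claim 2, there is a fixed finite set of values of $k$ such that, with probability as close to one as we please, one of them gives
$$|P_n\psi(Z-c)|\le\alpha/(2\sqrt n).$$
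Suppose also that $\zeta_n<t-2\alpha$. Since $4\phi(q)>1$, (4) and Claim 1 give $P_n(|Z-c|\le s)\ge1/2+\alpha/\sqrt n$, outside an event of vanishing probability.

For QD, each tail outside $[c-s,c+s]$ then has mass at most $1/4-\alpha/(4\sqrt n)$, so $S\le s$. For MAD, each open half-line with endpoint $c$ has mass at most $1/2+\alpha/(4\sqrt n)$. Since $\phi(0)>1/4$, Claim 3 places the median within $\alpha/\sqrt n$ of $c$, so $S\le s+\alpha/\sqrt n$. In both cases,
$$P(S>s+\alpha/\sqrt n,\ \zeta_n<t-2\alpha)\to0.\tag{6}$$

As $\zeta_n$ is tight, applying (5) and (6) on a finite grid of values of $t$ gives $\sqrt n(S-s_n)=\zeta_n+o_P(1)$, as in Ghosh (1971). By Lemma 6,
$$\log\frac{\mathrm O(x,F_n)}{\mathrm O(x,F)}=b(n,d)+\frac1{an}\sum_{i=1}^n\Big(I\{|x'X_i|\le q\|x\|\}-\frac12\Big)+o_P(n^{-1/2}).\tag{7}$$
Since $\sigma=1/(2a)$, this proves (i).

We record two features of (7) for later use. It holds along every admissible sequence $x$, and hence uniformly in $\|x\|\ge\sqrt d/2$. Also, the proof allowed an error $C/n$ in the order of each sample quantile. So (7) remains true if $x$ itself is added to the sample.

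(ii) If $d<n^{1/5}$, then $\rho^2=o(n^{-1/2})$, and both (ii) and (iii) follow from (3). Passing to subsequences, we may assume $d\ge n^{1/5}$. By (3), Lemma 5(d) and Lemma 3,
$$\{2\phi(q)+o(1)\}(q-s_n)=\{a\kappa+o(1)\}\theta^2+o(n^{-1/2}),$$
which gives (ii).

(iii) If $n'/n$ stays away from one, this follows from (ii). So suppose that $n'/n\to1$. By Lemma 5(a), we may use the radius $\rho$ for both sample sizes. Subtract the equations (3) for $n$ and $n'$, and apply Lemma 5(b) and (d) with $s=s_n$. This gives
$$\{2\phi(q)+o(1)\}(s_{n'}-s_n)=\frac{L_n(\rho)}n-\frac{L_{n'}(\rho)}{n'}+o(n^{-1/2}).$$
By Lemmas 3 and 4, the difference on the right equals
$$\frac{n'-n}{n'}\cdot\frac{L_n(\rho)}{n}-\frac{L_{n'}(\rho)-L_n(\rho)}{n'}=\Big\{\frac{2a\kappa}3+o(1)\Big\}\theta^2\,\frac{n'-n}{n}+o(n^{-1}).$$
Finally, $b(n,d)-b(n',d)=\log(s_{n'}/s_n)$ and $(d/n)^{2/3}-(d/n')^{2/3}=\{2/3+o(1)\}\theta^2(n'-n)/n$. □

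*Proof of Theorem 2* Take $\Sigma=I$. Passing to subsequences, assume that $\omega$ has a limit in $[\delta,\infty]$. If the limit is infinite, the formula tends to $1/2$, and the result follows from Theorem 4, whose proof below is independent of this one.

Otherwise $d^2=O(n_j)$ for $j=1,2$. Put $b_j=b(n_j,d)$ and
$$V(x)=d\{\log\mathrm O(x,F_{2n_2})-b_2-\log\mathrm O(x,F_{1n_1})+b_1\}.$$
For a test case $X\sim F_1$, we have $\|X-\mu_1\|^2/d\to1$ in probability, and $\|X-\mu_2\|^2-\|X-\mu_1\|^2\sim N(\delta^2,4\delta^2)$. Hence $d\log(\|X-\mu_2\|/\|X-\mu_1\|)$ converges in law to $N(\delta^2/2,\delta^2)$. Given $X$, the two sums in (7) are independent centered binomials whose laws do not depend on $X$. So $V(X)$ is asymptotically $N(\delta^2/2,\omega^2)$. For $X\sim F_2$, it is asymptotically $N(-\delta^2/2,\omega^2)$.

The classifier $d_1$ chooses the first class when $V(X)>d(b_1-b_2)$. By Theorem 1(iii), this threshold is $\{1+o(1)\}\beta+o(1)$, and the formula follows.

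For finite $\omega$, the formula is strictly increasing in $|\beta|$. Its value at $\beta=0$ is strictly increasing in $\omega$. So it tends to $\Delta_B$ exactly when $\omega\to\delta$ and $\beta\to0$. These are the stated conditions, because $1-t^{2/3}$ and $1-t$ are comparable on $[0,1]$. □

*Proof of Theorem 3* As above, we may assume that $\omega$ has a finite limit. Let $X$ be a test case or a training observation with a given index. In the latter case, apply (7) to the other observations of its class, with $X$ added. By Theorem 1(iii), replacing $n_j$ by $n_j-1$ changes $b_j$ by $o(n_j^{-1/2})$. Thus $V(X)$ has the same limit law for training observations as for test cases, and
$$\mathrm O(X,F_{jn_j})=e^{b_j}\{\sqrt d+O_P(1)\}/q .$$

The depths of any two such points with respect to $F_{jn_j}$ therefore differ by $O_P(1/d)=o_P(h_j)$. By exchangeability and boundedness of the kernel, $h_j\hat f_j\{\mathrm{PD}(X,F_{jn_j})\}\to\phi(0)$ in mean. The same holds for the leave-one-out estimate. The remaining factor in $\Psi_j$ is $(1+\mathrm O)^{\pm2}/\mathrm O^{d-1}$, the sign depending on the exponent used. Since $\mathrm O(X,F_{1n_1})/\mathrm O(X,F_{2n_2})\to1$ in probability,
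$$\log\{\Psi_1(X)/\Psi_2(X)\}=k_0+V(X)+o_P(1),\qquad k_0=\log(h_2/h_1)+d(b_2-b_1).$$

For two distinct such points $X$ and $\tilde X$, the variables $V(X)$ and $V(\tilde X)$ are asymptotically independent. Indeed, their population terms are independent. Given the two points, and omitting their own contributions, the sums in (7) are sums of i.i.d. bounded vectors. Their correlations tend to zero, because $X-\mu_j$ and $\tilde X-\mu_j$ are asymptotically orthogonal.

Consider, in each class, the empirical distribution function of the cross-validated scores, and the conditional distribution function of a test score given the training data. Shift all scores by $k_0$. By the preceding paragraph and Chebyshev's inequality, both functions converge in probability to that of $N(\pm\delta^2/2,\omega^2)$. By monotonicity, the convergence is uniform. So the cross-validated and the true conditional error rates at the cut-off $k_0+t$ both converge, uniformly in $t$, to
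$$\tfrac12\Phi\{(t-\delta^2/2)/\omega\}+\tfrac12\Phi\{(-t-\delta^2/2)/\omega\}.$$
The true error rate at the selected cut-off thus converges in probability to the minimum $\Phi\{-\delta^2/(2\omega)\}$. Taking expectations completes the proof. □

*Proof of Theorem 4* Take $\Sigma=I$ and, without loss of generality, $n_1=o(d^2)$. Fix $l$, and draw test cases $T_1,\ldots,T_{2l}$, with $l$ from each class. Let $G_j$ be the Gram matrix of the vectors $T_i-\mu_j$. Given the test cases, the vectors $(\Psi_1(T_i))_i$ and $(\Psi_2(T_i))_i$ are independent. By rotation invariance, their laws have the form $\mathcal L_1(G_1)$ and $\mathcal L_2(G_2)$.

We have $G_j/d\to I$ in probability and $G_1-G_2=O_P(1)$. Represent the two configurations by the columns of $G_1^{1/2}$ and $G_2^{1/2}$, placed in the first $2l$ coordinates. The map $G_2^{1/2}G_1^{-1/2}=I+O_P(1/d)$, extended by the identity, takes the first configuration to the second. It changes the law of $n_1$ standard normal vectors by $O_P(n_1/d^2)$ in Kullback–Leibler divergence. By affine invariance and Pinsker's inequality, $\mathcal L_1(G_1)$ and $\mathcal L_1(G_2)$ are within $o_P(1)$ in total variation.

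Separating the coordinate along $\mu_1-\mu_2$, write $G_2=G+G_0$. Here $G$ is standard Wishart with $d-1$ degrees of freedom, and $G_0=O_P(1)$ is independent of $G$. The log-density of $G$ has gradient $\{(d-2l-2)G^{-1}-I\}/2$, which tends to zero when $G/d\to I$. So the laws of $G_2$ and $G$ are also within $o(1)$ in total variation.

The same argument applies when all $2l$ test cases come from $F_2$. Hence the joint law of the points $(\Psi_1(T_i),\Psi_2(T_i))$ is within $o(1)$ of its law in that case, in which the points are i.i.d. given the training data. By the VC inequality, the empirical measures of the two groups of $l$ points have expected maximal difference over $\mathcal A$ at most $C/\sqrt l+o(1)$.

Let $\Pi_j$ be the conditional law of $(\Psi_1(X),\Psi_2(X))$ for $X\sim F_j$, given the training data. By Jensen's inequality,
$$E\sup_{A\in\mathcal A}|\Pi_1(A)-\Pi_2(A)|\le C/\sqrt l+o(1).$$
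The misclassification rate is $\frac12-\frac12E\{\Pi_1(A)-\Pi_2(A)\}$. Since $l$ is arbitrary, it tends to $1/2$. □
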